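# Adversarial Robust Matrix Completion with Heavy-Tailed Noise: Statistical and Computational Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study completion of a bounded $d\times d$ matrix of rank $r$ from $n$ uniformly sampled entries. The noise is centered with a finite $\alpha$-th moment, and an adversary alters an $\epsilon$ fraction of the outputs. For $\alpha=2$, Sasai and Fujisawa obtained the contamination term $\epsilon^{1/3}$ for the nuclear norm penalized Huber estimator, whereas the minimax term is $\epsilon^{1/2}$. We show that the exponent $1/3$ is a computational barrier in the low-degree model. For every $\alpha>1$, the Huber estimator attains $\epsilon^{(\alpha-1)/(2\alpha-1)}$ from about $rd$ samples, and no low-degree estimator improves this rate with fewer than about $r^2d$ samples. From about $r^2d$ samples, a polynomial-time estimator attains the minimax rate. The lower bound rests on explicit low rank matrices built from quadratic forms over finite fields.

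## 1 Introduction

A bounded $d\times d$ matrix of rank $r$ can be estimated by nuclear norm penalization from about $rd$ noisy entries [12, 20]. This remains true under heavy-tailed noise [7, 19], and also when some outputs are corrupted [11, 29]. Here we consider both difficulties together, in the model
$$
y_i=B^*(X_i)+\xi_i+\theta_i,\qquad i=1,\dots,n. \tag{1.1}
$$
The position $X_i$ is uniform on $[d]^2$, and $B^*(X_i)$ is the corresponding entry. The noise $\xi_i$ has a finite $\alpha$-th moment. The adversarial vector $\theta$ has at most $\epsilon n$ nonzero entries. Errors are measured by $\|B\|:=\|B\|_{\rm F}/d$.

For subGaussian noise, Thompson [29] bounded the effect of the outliers by a term of order $\sqrt{\epsilon\log(1/\epsilon)}$. Sasai and Fujisawa [22] analyzed the penalized Huber estimator for $\alpha\ge2$ and obtained a term of order
$$
\epsilon^{\alpha/(2\alpha+2)}. \tag{1.2}
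$$
They remarked that this exponent changes with the tail of the noise, while nothing similar happens in their bounds for the lasso and compressed sensing.

We ask what causes this dependence on the tail. It is not information-theoretic, because inefficient estimators attain $\sqrt\epsilon$ whenever the variance is finite [14, 21]. One might then expect a better analysis or a better convex program to remove it. We show that in the low-degree model it cannot be removed at the usual sample size. Define
$$
\rho_{\rm s}=\epsilon^{\min\{1/2,\;1-1/\alpha\}},\qquad \rho_{\rm c}=\epsilon^{(\alpha-1)/(2\alpha-1)}. \tag{1.3}
$$
For every $\alpha\in(1,\infty)$, the rate $\rho_{\rm c}$ is polynomially larger than $\rho_{\rm s}$. Our results are summarized below. Here $\ll$ hides powers of $1/\epsilon$, and the low-degree bound requires $r$ to be at most a small power of $d$.

| Sample size | Minimax error | Attained in polynomial time | Low-degree lower bound |
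|---|---|---|---|
| $rd\log d\ll n\ll r^2d$ | $\rho_{\rm s}$ | $\rho_{\rm c}$ (Huber estimator) | $\rho_{\rm c}$ |
| $n\gg r^2d$ | $\rho_{\rm s}$ | $\rho_{\rm s}$ | $\rho_{\rm s}$ |

The main result is the low-degree lower bound in the first row. The other entries show that both its exponent and its range of sample sizes are sharp. In particular, (1.2) is the correct low-degree rate at $\alpha=2$, and it can be improved for every $\alpha>2$.

Section 2 states the results, and Section 3 compares them with earlier work. Section 4 presents the ingredients of the lower bound. The proofs are in the Appendix.

## 2 Results

Throughout, $\epsilon\in(0,1/2]$, $\alpha>1$ and $\bar\alpha=\min\{\alpha,2\}$. The positive constants $c,C$ depend only on $\alpha$ and may differ between occurrences.

**Assumption 2.1.** In model (1.1):

1. $\operatorname{rank}(B^*)\le r$ and $\|B^*\|_\infty:=\max_{j,k}|B^*_{jk}|\le1$.
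2. The pairs $(X_i,\xi_i)$ are i.i.d., $X_i$ is uniform on $[d]^2$, $\mathbb E[\xi_i\mid X_i]=0$ and $\mathbb E[|\xi_i|^\alpha\mid X_i]\le1$.
3. The set $O=\{i:\theta_i\ne0\}$ has at most $\epsilon n$ elements. The vector $\theta$ may be random and may depend on $B^*$ and on all the $(X_i,\xi_i)$.

We write $\operatorname{Risk}(\hat B)$ for the supremum of $(\mathbb E\|\hat B-B^*\|^2)^{1/2}$ over all instances satisfying Assumption 2.1. Estimators may use $r$, $\epsilon$ and $\alpha$.

### 2.1 The penalized Huber estimator

Let $\psi_\tau(t)=\max\{-\tau,\min\{t,\tau\}\}$, and let $\ell_\tau(t)=\int_0^t\psi_\tau$ be the Huber loss. Let $N(B)=\|B\|_*/d$ be the normalized nuclear norm. After rescaling, the estimator of [22] is
$$
\hat B_{\rm H}\in\operatorname*{argmin}_{\|B\|_\infty\le1}\ \frac1n\sum_{i=1}^n\ell_\tau\big(y_i-B(X_i)\big)+\lambda N(B). \tag{2.1}
$$

**Theorem 2.1.** *Suppose $\nu:=rd\log(2d)/n\le1$. Set*
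$$
\tau=4\min\{\epsilon^{-1/(2\alpha-1)},\nu^{-1/\bar\alpha}\},\qquad \lambda=90\,\tau^{1-\bar\alpha/2}\sqrt{\nu/r}.
$$
*Then $\operatorname{Risk}(\hat B_{\rm H})\le C(\rho_{\rm c}+\nu^{1-1/\bar\alpha})$.*

**Remark 2.1.** For $\alpha>2$ this improves (1.2). For example, at $\alpha=3$ the exponent rises from $3/8$ to $2/5$. The range $1<\alpha<2$ is not treated for completion in [22].

That paper centers the noise by $\mathbb E[\psi_{\tau'}(\xi_i)\mid X_i]=0$ at its threshold $\tau'$, once its random signs are absorbed into $\xi_i$. Our proof uses centering only through $|\mathbb E[\psi_\tau(\xi_i)\mid X_i]|\le C\tau^{1-\alpha}$. It therefore also covers that convention for any $\tau'\ge\tau/2$.

### 2.2 A lower bound for low-degree estimators

**Definition 2.1.** A function of the sample has *degree at most $D$* if it is a sum of functions, each depending on at most $D$ of the observations $(X_i,y_i)$. An estimator has degree at most $D$ if each of its entries does.

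The summands are arbitrary. Thus the class contains every polynomial of degree $D$ in the observed matrix, after any truncation or other transformation of the individual outputs.

**Theorem 2.2.** *Let $h=\lceil\alpha-1\rceil$ and $\beta=2+2^{h-1}/h$. There is $c>0$ with the following property. If $D\ge1$,*
$$
d\le n\le c\,\epsilon^{\beta}r^2d\qquad\text{and}\qquad 2^9D^8r^{12}\le d, \tag{2.2}
$$
*then every estimator of degree at most $D$ satisfies $\operatorname{Risk}(\hat B)\ge c\rho_{\rm c}$.*

**Remark 2.2.** The bound holds on average over one explicit distribution of instances. The outputs take only three values. The adversary treats the observations independently, apart from checking its total budget. The upper bound on $n$ in (2.2) reads $n\le c\epsilon^3r^2d$ when $\alpha\le3$.

**Remark 2.3.** For $\alpha\ge2$, the hard instances also fit the assumptions of [22]. Their entries lie in $[1/24,1/4]$, so their spikiness is bounded. Their noise is centered and bounded by $C\epsilon^{-1/(2\alpha-1)}$, so it is also Huber-centered at the threshold $C\epsilon^{-1/(\alpha+1)}$ that gives (1.2).

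**Remark 2.4.** Theorem 2.2 is unconditional, but it concerns a restricted class of estimators. Failure at degree $d^{\Omega(1)}$ is standard evidence that no polynomial-time algorithm succeeds [9, 23, 26]. It is not a proof of that statement, and the heuristic has exceptions in other models [10].

### 2.3 Attaining the minimax rate

The max-norm $\|B\|_{\max}$ is the minimum of $\max_j\|u_j\|_2\max_k\|v_k\|_2$ over all factorizations $B_{jk}=u_j^\top v_k$. Write $\circ$ for the entrywise product and $\overline W$ for the average entry of $W$. Define
$$
\begin{aligned}
\mathcal K&=\{B:\|B\|_\infty\le1,\ \|B\|_{\max}\le\sqrt r\},\\
\mathcal W_1&=\{\Delta\circ\Delta:\Delta\in2\mathcal K\},\\
\mathcal W_2&=\{W:0\le W_{jk}\le4,\ \|W\|_{\max}\le4r\}.
\end{aligned}
$$
Let $\tilde y_i=\psi_\tau(y_i)$, now with $\tau=\epsilon^{-1/\bar\alpha}$. For $l\in\{1,2\}$, the estimator $\hat B_l$ is computed in two steps.

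1. Find $w\in[0,1]^n$ with $\sum_i(1-w_i)\le\epsilon n$ such that
$$
\frac\epsilon n\sum_{i=1}^nw_i\tilde y_i^2W(X_i)\le4\rho_{\rm s}^2(\overline W+\rho_{\rm s}^2)\quad\text{for all }W\in\mathcal W_l. \tag{2.3}
$$
If none is found, set every $w_i=1$.
2. Let $\hat B_l$ minimize $\|B\|^2-\frac2n\sum_iw_i\tilde y_iB(X_i)$ over $\mathcal K$.

**Theorem 2.3.**

1. *If $\epsilon d\ge2$, every estimator satisfies $\operatorname{Risk}(\hat B)\ge c\rho_{\rm s}$.*
2. *For $l\in\{1,2\}$, if $n\ge C\epsilon^{-5}r^ld$, then $\operatorname{Risk}(\hat B_l)\le C\rho_{\rm s}$.*
3. *For $l=2$, this guarantee is attained in polynomial time.*

**Remark 2.5.** Fix $\alpha$ and a small $\epsilon$. Let $d\to\infty$ with $r\asymp d^{1/20}$ and $n\asymp r^ad$. For $1<a<2$, the minimax risk has order $\rho_{\rm s}$, while every estimator of degree at most $d^{1/25}$ has risk at least $c\rho_{\rm c}$. For $a>2$, the minimax risk is attained in polynomial time. We have not optimized the powers of $\epsilon$ in the sample sizes, or the exponents $8$ and $12$ in (2.2).

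## 3 Related works

### 3.1 Robust matrix completion

Heavy-tailed noise without outliers is treated in [7, 16, 19, 31], and outliers with light-tailed noise in [11, 29]. In each of these settings, efficient estimators are minimax optimal up to logarithms. For the combined model, (1.2) is the best earlier bound for an efficient estimator that we know. The proof of Theorem 2.1 follows the usual analysis of nuclear norm penalties [20, 22].

The statistical rate $\sqrt\epsilon$ under finite variance is known for general regression classes from Oliveira and Resende [21] and Li and Neykov [14]. We claim no novelty for the information-theoretic parts of Theorem 2.3, and prove them to keep the comparison self-contained.

Choosing weights that certify a second moment bound is an idea from [5, 28]. A semidefinite relaxation of such a certificate is used for sparse estimation in [1].

### 3.2 Computational barriers in robust estimation

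Quadratic gaps in sample size are known for robust sparse estimation [2, 6]. Statistical query lower bounds are known for matrix sensing with corrupted covariates [13], and for linear regression with corrupted responses [4]. The hardness of matrix completion in [8] concerns worst-case observation patterns.

In our model the positions are uniform and uncorrupted, and neither heavy tails nor outliers alone create a polynomial gap. To our knowledge, no gap was previously known in this setting.

### 3.3 Techniques

Lemma 4.1 adapts the cumulant bound of Schramm and Wein [23] to i.i.d. samples. Its proof uses a dual certificate, as in Sohn and Wein [26]. Theorem 4.1 is a Kesten–Stigum type bound for a block model with labeled edges, with a non-sharp constant. Related bounds for the ordinary block model are in [9, 17, 26].

The main new ingredient is the construction in Propositions 4.1 and 4.2. It uses classical Clifford matrices and character sums. Composing a function with a bilinear map to control a spectrum is familiar from communication complexity [24, 25]. Canceling the leading spectral component of an observation channel resembles the generative exponent of single-index models [3].

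## 4 Main theorem, key propositions and lemmas

The Huber estimator balances a truncation bias $\tau^{1-\alpha}$ against an outlier error $\sqrt{\tau\epsilon}$. To do better, one must verify that large outputs do not accumulate where the error $\Delta$ is large. Condition (2.3) does so by testing against $\Delta\circ\Delta$, whose rank can be of order $r^2$. This section constructs instances on which low-degree estimators must pay for this squaring.

### 4.1 Main theorem

Let $\Omega$ be a finite set, and let $R,A_0\in[-1,1]^{\Omega\times\Omega}$ have zero row and column sums. Let $\mu$ be a probability distribution on a finite set. Let $g$ satisfy $\mathbb E_\mu g=0$ and $1+g(y)R(a,b)\ge1/2$ for all $y,a,b$.

Draw labels $a_1,\dots,a_d,b_1,\dots,b_d$ independently and uniformly from $\Omega$. Given the labels, draw $n$ independent observations with
$$
\mathbb P\{X_i=(j,k),\ y_i=y\}=d^{-2}\mu(y)\{1+g(y)R(a_j,b_k)\}. \tag{4.1}
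$$

**Theorem 4.1.** *Suppose $r_0\ge1$ and*
$$
\frac{\|R\|_{\rm op}}{|\Omega|}\le\frac1{r_0},\qquad 16n\,\mathbb E_\mu g^2\le r_0^2d,\qquad 2^9D^8r_0^{12}\le d.
$$
*Let $x=A_0(a_j,b_k)$ for a fixed position $(j,k)$. Then every $f$ of degree at most $D$ satisfies*
$$
\mathbb E(f-x)^2\ge\mathbb Ex^2-r_0^{-8}.
$$

The proof uses the following lemma, in which $\kappa$ denotes a joint cumulant.

**Lemma 4.1.** *Let $Q$ be a distribution on a finite set. Given a finitely supported random variable $\omega$, let $Z_1,\dots,Z_n$ be i.i.d. with density $1+L_\omega\ge1/2$ relative to $Q$. Let $x=x(\omega)$ have mean zero. Then every $f$ of degree at most $D$ satisfies*
$$
\mathbb E(f-x)^2\ge\mathbb Ex^2-\sum_{t=1}^D\binom nt2^t\,\mathbb E_{z\sim Q^{\otimes t}}\,\kappa\big(x,L_\omega(z_1),\dots,L_\omega(z_t)\big)^2,
$$
*where the cumulants are taken over $\omega$ with $z$ fixed.*

### 4.2 A low rank matrix and its companion

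**Proposition 4.1.** *Let $p\ge3$ be prime, and let $h,m\ge1$ be integers. Set $K=p^h$ and $r_0=K^2p^{2^{h-1}m}$. There are a finite set $\Omega$ and matrices $S\in\{0,1\}^{\Omega\times\Omega}$ and $\eta\in\{-1,0,1\}^{\Omega\times\Omega}$ with disjoint supports such that*
$$
A=S+\frac\eta K,\qquad R=S-\frac{\eta}{(p-1)K} \tag{4.2}
$$
*have the following properties.*

1. *In every row and column, the averages of $S$, $A$ and $R$ are $1/(pK^2)$, $K^{-2}$ and $0$, respectively. The mean square entry of $A$ is $K^{-2}$.*
2. *Every linear combination of $A$ and the all-ones matrix has rank at most $r_0$.*
3. *$\|R\|_{\rm op}/|\Omega|\le1/r_0$.*

**Remark 4.1.** The matrices $A$ and $R$ have the same large entries, and their small entries have opposite signs. For fixed $K$, the normalized operator norm of $A$ is at least of order $r_0^{-1/2}$, while that of $R$ is at most $r_0^{-1}$. The next proposition makes $A$ the target and lets the data depend only on $R$.

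### 4.3 The noise and the adversary

**Proposition 4.2.** *In Proposition 4.1, suppose $h\ge\alpha-1$. Set*
$$
T=K^{1/(\alpha-1)},\qquad q=\frac{p}{8(p-1)KT}.
$$
*At each entry of $\Omega\times\Omega$, define $Y\in\{1,0,-T\}$ by*
$$
\mathbb P(Y=1)=\frac14+\frac R8,\qquad \mathbb P(Y=-T)=q(2-\eta).
$$
*Obtain $Y'$ from $Y$ by moving probability $pS/(8T)$ from $0$ to $-T$. Both laws are well defined, and:*

1. *$\mathbb EY=\frac14-2qT+\frac A8$ and $\mathbb E|Y|^\alpha\le1$.*
2. *$\mathbb P(Y'=y)=\mu(y)\{1+g(y)R\}$, where $\mu$ and $g$ do not depend on the entry.*
3. *$\mathbb E_\mu g=0$, $1+gR\ge\frac12$, $\mathbb E_\mu g^2\le pK/8$ and $\min_y\mu(y)=2q$.*

**Remark 4.2.** The entries of the target fluctuate on the scale $1/K$. The average fraction of altered outputs is
$$
\frac1{8TK^2}=\frac18K^{-(2\alpha-1)/(\alpha-1)}.
$$
Equating this fraction with $\epsilon$ gives $1/K\asymp\rho_{\rm c}$.

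# Appendix

## A Structure of the appendix

Section B contains the deterministic constructions, and Section C proves Theorem 4.1. Sections D, E and F prove Theorems 2.1, 2.2 and 2.3, respectively.

We write $P_n$ and $P$ for the empirical and population means over $(X,\xi)$, and $\sigma_i$ for independent uniform signs. Besides the Chernoff and bounded difference inequalities, we use three standard facts.

**(F1) Symmetrization and contraction** [18]. Let $Z_i$ be i.i.d., and let $\Pi$ be a deterministic penalty. Then
$$
\mathbb E\sup_u\{(P_n-P)f_u-\Pi(u)\}\le\mathbb E\sup_u\Big\{\frac2n\sum_i\sigma_if_u(Z_i)-\Pi(u)\Big\}.
$$
If $f_u(Z_i)=\phi_i(t_i(u))$ with $\phi_i$ being $c_i$-Lipschitz, then replacing $f_u(Z_i)$ by $c_it_i(u)$ does not decrease the right side.

**(F2) Matrix Bernstein inequality** [30]. Let $M_i$ be independent centered $d\times d$ matrices with $\|M_i\|_{\rm op}\le b$. Suppose $\sum_i\mathbb EM_iM_i^\top$ and $\sum_i\mathbb EM_i^\top M_i$ have operator norm at most $v$. Then
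$$
\mathbb P\Big\{\Big\|\sum_iM_i\Big\|_{\rm op}>\sqrt{2vs}+\tfrac23bs\Big\}\le2de^{-s}.
$$

**(F3) Max-norm** [15, 27]. We have
$$
\|B\|_{\max}\le\sqrt{\operatorname{rank}B}\,\|B\|_\infty,\qquad \|B\circ B\|_{\max}\le\|B\|_{\max}^2.
$$
The unit ball of the max-norm is semidefinite representable. By Grothendieck's inequality, it is contained in $2\operatorname{conv}\{uv^\top:u,v\in\{\pm1\}^d\}$.

## B Deterministic arguments

### B.1 Proof of Proposition 4.1

Let $V=\mathbb F_p^{2h+1}$ and $e(t)=\exp(2\pi\mathrm it/p)$. For $\gamma=(\gamma_0,\gamma_1,\gamma_1',\dots,\gamma_h,\gamma_h')\in V$, put
$$
\mathsf q(\gamma)=\gamma_0^2+\sum_{i=1}^h\gamma_i\gamma_i',\qquad \Lambda=\{\gamma:\mathsf q(\gamma)=0\}.
$$

**A character sum.** For $w\in V$, let $\eta(w)+1$ be the number of distinct roots in $\mathbb F_p$ of
$$
F_w(x)=x^2+w_0x-\sum_iw_iw_i'.
$$
Then $\eta(w)\in\{-1,0,1\}$ and $\eta(0)=0$. Let $S(w)=\mathbf 1\{w=0\}$. We start from
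$$
\sum_{\gamma\in\Lambda}e(\gamma\cdot w)=\frac1p\sum_{t\in\mathbb F_p}\sum_{\gamma\in V}e\big(t\mathsf q(\gamma)+\gamma\cdot w\big).
$$
The term $t=0$ equals $K^2S(w)$. For $t\ne0$, summing over $(\gamma_i,\gamma_i')$ gives $p\,e(-w_iw_i'/t)$. After substituting $\gamma_0=x/t$, the terms with $t\ne0$ total
$$
\frac Kp\sum_x\sum_{t\ne0}e\big(F_w(x)/t\big)=\frac Kp\sum_x\big(p\mathbf 1\{F_w(x)=0\}-1\big)=K\eta(w).
$$
Taking $w=0$ shows that $|\Lambda|=K^2$. The sum of all characters of $V$ is $pK^2S(w)$. Hence the functions defined by (4.2) satisfy
$$
A(w)=\frac1{K^2}\sum_{\gamma\in\Lambda}e(\gamma\cdot w),\qquad R(w)=\frac1{(p-1)K^2}\sum_{\gamma\notin\Lambda}e(\gamma\cdot w). \tag{B.1}
$$

**Clifford matrices.** Define
$$
C^{(0)}=(\gamma_0),\qquad C^{(i)}=\begin{pmatrix}C^{(i-1)}&\gamma_iI\\ \gamma_i'I&-C^{(i-1)}\end{pmatrix}.
$$
By induction, $(C^{(h)})^2=\mathsf q(\gamma)I$. Let $C_\gamma$ be the direct sum of $m$ copies of $C^{(h)}$. It has size $\ell=2^hm$ and is linear in $\gamma$.

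If $\gamma\notin\Lambda$, then $C_\gamma$ is invertible. If $\gamma\in\Lambda$, then $C_\gamma^2=0$, so its rank over $\mathbb F_p$ is at most $\ell/2$.

**The matrices.** Let $\Omega=\mathbb F_p^\ell\times V$. For $a=(u,s)$ and $b=(v,s')$, define $w(a,b)\in V$ by
$$
\gamma\cdot w(a,b)=u^\top C_\gamma v+\gamma\cdot(s+s')\quad\text{for all }\gamma\in V.
$$
Evaluating $S,\eta,A,R$ at $w(a,b)$ gives the required matrices. Note that $r_0=K^2p^{\ell/2}$.

Along every row and column, $w(a,b)$ is uniform on $V$. Property 1 therefore follows from (B.1) and Parseval's identity.

Let $\chi_\gamma$ be the matrix with entries $e(\gamma\cdot w(a,b))$. It is the tensor product of
$$
\big(e(u^\top C_\gamma v)\big)_{u,v}\qquad\text{and}\qquad\big(e(\gamma\cdot s)\,e(\gamma\cdot s')\big)_{s,s'}.
$$
The second factor has rank one. For $\gamma\in\Lambda$, the first factor has at most $p^{\ell/2}$ distinct columns. Any linear combination of the $\chi_\gamma$ with $\gamma\in\Lambda$ thus has rank at most $r_0$. Since $0\in\Lambda$ and $\chi_0$ is the all-ones matrix, property 2 follows.

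For $\gamma\notin\Lambda$, the first factor is a Fourier matrix with permuted columns. Hence $\|\chi_\gamma\|_{\rm op}=|\Omega|p^{-\ell/2}$. Because of the second factor, distinct $\chi_\gamma$ have orthogonal row spaces and orthogonal column spaces. By (B.1),
$$
\frac{\|R\|_{\rm op}}{|\Omega|}=\frac{p^{-\ell/2}}{(p-1)K^2}\le\frac1{r_0}.\qquad\square
$$

### B.2 Proof of Proposition 4.2

Since $h\ge\alpha-1$, we have $T\ge p\ge3$. Also,
$$
qT\le\frac3{16K}\le\frac1{16},\qquad q\le\frac1{48},\qquad -\frac1{(p-1)K}\le R\le1.
$$
By (4.2) and the definition of $q$, the law of $Y'$ is
$$
\begin{aligned}
\mathbb P(Y'=1)&=\frac14+\frac R8,\\
\mathbb P(Y'=-T)&=2q+\frac p{8T}R,\\
\mathbb P(Y'=0)&=\frac34-2q-\Big(\frac18+\frac p{8T}\Big)R.
\end{aligned}
$$
This is property 2, with $\mu(1)=1/4$, $\mu(-T)=2q$ and $\mu(0)=3/4-2q$. The function $g$ satisfies
$$
g(1)=\frac12,\qquad g(-T)=\frac{(p-1)K}2,\qquad |g(0)|\le\frac12.
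$$
It follows that $1+gR\ge1/2$. In particular $\mathbb P(Y=0)\ge\mathbb P(Y'=0)>0$, so both laws are well defined. The three coefficients of $R$ sum to zero, which gives $\mathbb E_\mu g=0$. Moreover,
$$
\mathbb E_\mu g^2\le\frac14+\frac{p(p-1)K}{16T}\le\frac14+\frac{pK}{16}\le\frac{pK}8.
$$
This proves property 3. Finally,
$$
\mathbb EY=\frac14-2qT+\frac18\Big(R+\frac{p\eta}{(p-1)K}\Big)=\frac14-2qT+\frac A8,
$$
and $T^{\alpha-1}=K$ gives $\mathbb E|Y|^\alpha\le\frac38+3qTK\le\frac38+\frac9{16}<1$. $\square$

## C Tools for proving Theorem 2.2

### C.1 Proof of Lemma 4.1

For $I\subset[n]$, put $\kappa_I(z_I)=\kappa\big(x,(L_\omega(z_i))_{i\in I}\big)$. In particular, $\kappa_\emptyset=\mathbb Ex=0$. Since $\mathbb E_QL_\omega=0$, multilinearity shows that $\kappa_I$ has zero $Q$-mean in each coordinate. Define
$$
G=\sum_{1\le|I|\le D}\frac{\kappa_I(Z_I)}{\prod_{i\in I}(1+L_\omega(Z_i))}.
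$$
Given $\omega$, the summand indexed by $I$ has mean zero in each $Z_i$ with $i\in I$. The summands are therefore orthogonal, and
$$
\mathbb EG^2=\sum_I\mathbb E_\omega\mathbb E_Q\frac{\kappa_I^2}{\prod_{i\in I}(1+L_\omega(z_i))}\le\sum_I2^{|I|}\,\mathbb E_Q\kappa_I^2. \tag{C.1}
$$

Let $f_J$ depend only on $Z_J$, where $|J|\le D$. Summands with $I\not\subset J$ are orthogonal to $f_J$. Hence
$$
\begin{aligned}
\mathbb E[f_JG]&=\mathbb E_Q\Big[f_J\sum_{I\subset J}\kappa_I\,\mathbb E_\omega\prod_{i\in J\setminus I}(1+L_\omega(z_i))\Big]\\
&=\mathbb E_Q\Big[f_J\,\mathbb E_\omega\Big\{x\prod_{i\in J}(1+L_\omega(z_i))\Big\}\Big]=\mathbb E[f_Jx].
\end{aligned}
$$
The second equality is the moment–cumulant formula, grouped by the block containing $x$. It uses that cumulants of order at least two are unchanged by adding constants.

By linearity, $\mathbb E[fx]=\mathbb E[fG]$ for every $f$ of degree at most $D$. Therefore
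$$
\mathbb E(f-x)^2=\mathbb E(f-G)^2+\mathbb Ex^2-\mathbb EG^2,
$$
and (C.1) finishes the proof. $\square$

### C.2 Proof of Theorem 4.1

Apply Lemma 4.1 with $\omega$ the collection of labels, $Q=\operatorname{Unif}([d]^2)\otimes\mu$, and $L_\omega(e,y)=g(y)R_e$. Here $R_e$ denotes $R$ evaluated at the two labels of the position $e$. The sum subtracted in the lemma is at most
$$
\sum_{t=1}^D\Big(\frac{2n\,\mathbb E_\mu g^2}{d^2}\Big)^t\sum_{\{e_1,\dots,e_t\}}\kappa(x,R_{e_1},\dots,R_{e_t})^2, \tag{C.2}
$$
where the inner sum runs over multisets of positions.

Let $e_0$ be the target position. View $e_0,\dots,e_t$ as the edges of a bipartite multigraph $\mathcal G$ on rows and columns. Attach the variable $U_0=x$ to $e_0$, and $U_i=R_{e_i}$ to $e_i$. Then
$$
\kappa(U_0,\dots,U_t)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}\mathbb E\prod_{i\in J}U_i, \tag{C.3}
$$
where $\pi$ ranges over partitions of the edges.

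**Graphs that contribute.** If $\mathcal G$ is disconnected, the cumulant vanishes by independence. The moment of a block vanishes if some vertex has degree one in that block, because all row and column sums are zero. We may therefore assume that $\mathcal G$ is connected with minimum degree at least two.

Let $v$ be its number of vertices, and put $s=t+2-v$. Then $s\ge1$ and $v\le t+1\le2D$.

**Bounding one cumulant.** Mark both ends of $e_0$ and every vertex of degree at least three. The sum of $\deg-2$ over all vertices is $2(s-1)$, so at most $2s$ vertices are marked.

The edges split into *chains*: paths, possibly closed, whose ends are marked and whose interior vertices are unmarked. The edge $e_0$ is a chain by itself. The number $M$ of chains equals the number of edges minus the number of unmarked vertices. Hence $M\le3s-1$, and also $M\le2D$.

In a nonzero term of (C.3), every block is a union of chains. Given the labels of the marked vertices, different chains are independent.

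Consider a chain of length $l\ge2$. Its conditional expectation is an entry of $RR^\top R\cdots$ or $R^\top RR^\top\cdots$, with $l$ factors, divided by $|\Omega|^{l-1}$. Every row and column of $R$ has Euclidean norm at most $|\Omega|^{1/2}$. The expectation is therefore at most
$$
\big(\|R\|_{\rm op}/|\Omega|\big)^{l-2}\le r_0^{2-l}
$$
in absolute value. The bound $r_0^{2-l}$ also holds for $l=1$, and $|x|\le1$.

Each product of moments in (C.3) is thus at most $r_0^{2(M-1)-t}$ in absolute value. The sum of $(|\pi|-1)!$ over partitions of $M$ objects is at most $M^M$. We obtain
$$
|\kappa(U_0,\dots,U_t)|\le(2D)^{3s}\,r_0^{6s-4-t}. \tag{C.4}
$$

**Counting graphs.** Choose a spanning tree containing $e_0$. Root it at the row of $e_0$, with the column of $e_0$ as first child. There are at most $4^t$ shapes for this plane tree. There are at most $d^{v-2}=d^{t-s}$ choices for its other vertices, and at most $(2D)^{2s}$ choices for the remaining $s$ edges.

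Combining this count with (C.4), the sum (C.2) is at most
$$
r_0^{-8}\sum_{t\ge1}\Big(\frac{8n\,\mathbb E_\mu g^2}{r_0^2d}\Big)^t\sum_{s\ge1}\Big(\frac{(2D)^8r_0^{12}}d\Big)^s\le r_0^{-8},
$$
because both ratios are at most $1/2$. $\square$

### C.3 A pointwise bound

**Lemma C.1.** *Let $Z_1,\dots,Z_n$ be i.i.d. on a finite set whose atoms all have probability at least $p_0$. Every $f$ of degree at most $D$ satisfies $\max f^2\le(1+n/p_0)^D\,\mathbb Ef^2$.*

*Proof.* Take an orthonormal basis $1,\varphi_1,\varphi_2,\dots$ for the functions of one observation. For each $z$, we have $\sum_j\varphi_j(z)^2\le1/p_0$. Products with at most $D$ nonconstant factors form an orthonormal basis for the functions of degree at most $D$. By Cauchy–Schwarz,
$$
\max f^2\le\mathbb Ef^2\sum_{t\le D}\binom ntp_0^{-t}\le(1+n/p_0)^D\,\mathbb Ef^2.\qquad\square
$$

## D Proof of Theorem 2.1

**I. Basic inequality.** Let $\Delta=\hat B_{\rm H}-B^*$, so that $\|\Delta\|_\infty\le2$. Optimality in (2.1) gives
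$$
0\le\frac1n\sum_i\psi_\tau\big(y_i-\hat B_{\rm H}(X_i)\big)\Delta(X_i)+\lambda\{N(B^*)-N(\hat B_{\rm H})\}.
$$
Replacing the corrupted outputs by clean ones changes the average by at most $4\tau\epsilon$. The function $\psi_\tau$ is nondecreasing, and it is the identity on $[-4,4]$. So for $|t|\le2$,
$$
\psi_\tau(\xi-t)\,t\le\phi_\xi(t):=\psi_\tau(\xi)\,t-\mathbf 1\{|\xi|\le2\}\,t^2.
$$
Assumption 2.1 gives $|\mathbb E[\psi_\tau(\xi)\mid X]|\le\tau^{1-\alpha}$ and $\mathbb P(|\xi|\le2\mid X)\ge1/2$. Therefore, for every fixed matrix $M$,
$$
P\phi_\xi(M(X))\le\tau^{1-\alpha}\|M\|-\tfrac12\|M\|^2.
$$
Define
$$
\Xi=\sup_{\|M\|_\infty\le2}\Big\{(P_n-P)\phi_\xi(M(X))-\lambda N(M)-\tfrac14\|M\|^2\Big\}.
$$
The preceding inequalities yield
$$
\tfrac14\|\Delta\|^2\le\tau^{1-\alpha}\|\Delta\|+4\tau\epsilon+\Xi+\lambda\{N(\Delta)+N(B^*)-N(\hat B_{\rm H})\}.
$$

Let $\Delta''$ be the projection of $\Delta$, on both sides, onto the orthogonal complements of the singular spaces of $B^*$. Put $\Delta'=\Delta-\Delta''$. Then $\operatorname{rank}\Delta'\le2r$, $\|\Delta'\|\le\|\Delta\|$, and $N(B^*+\Delta'')=N(B^*)+N(\Delta'')$. The last bracket is thus at most $2N(\Delta')\le2\sqrt{2r}\|\Delta\|$. It follows that
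$$
\|\Delta\|^2\le C\big(\tau^{2-2\alpha}+\tau\epsilon+r\lambda^2+\Xi\big). \tag{D.1}
$$

**II. The stochastic term.** On $[-2,2]$, the function $\phi_{\xi_i}$ is Lipschitz with constant $c_i=|\psi_\tau(\xi_i)|+4$. Let $E_i$ be the matrix unit at $X_i$, and set
$$
V=\frac{2d}n\Big\|\sum_i\sigma_ic_iE_i\Big\|_{\rm op}.
$$
By (F1), trace duality and $N(M)\le\sqrt d\|M\|$,
$$
\mathbb E\Xi\le\mathbb E\sup_M\Big\{(V-\lambda)N(M)-\tfrac14\|M\|^2\Big\}\le d\,\mathbb E(V-\lambda)_+^2.
$$
We have $c_i\le2\tau$ and $\mathbb E[c_i^2\mid X_i]\le34\tau^{2-\bar\alpha}$. Apply (F2) with $v=34n\tau^{2-\bar\alpha}/d$ and $s=u\log(2d)$, where $u\ge1$. With probability at least $1-(2d)^{1-u}$,
$$
V\le u\Big(17\tau^{1-\bar\alpha/2}\sqrt{\nu/r}+\tfrac83\tau\nu/r\Big)\le u\lambda/3.
$$
The last step uses $\tau^{\bar\alpha/2}\sqrt\nu\le4$. Integrating this tail bound gives
$$
\mathbb E\Xi\le\frac{d\lambda^2}9\int_3^\infty2(u-3)(2d)^{1-u}\,du\le\lambda^2.
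$$

**III. Conclusion.** The tuning parameters satisfy
$$
\tau^{1-\alpha}\le\rho_{\rm c}+\nu^{1-1/\bar\alpha},\qquad \tau\epsilon\le4\rho_{\rm c}^2,\qquad r\lambda^2\le C\nu^{2-2/\bar\alpha}.
$$
Taking expectations in (D.1) proves the theorem. $\square$

## E Proof of Theorem 2.2

**I. Parameters.** By Bertrand's postulate, there is a prime $p$ with $2\rho_{\rm c}^{-1/h}<p\le4\rho_{\rm c}^{-1/h}$. Then $p\ge3$ and
$$
\rho_{\rm c}^{-1}\le K=p^h\le4^h\rho_{\rm c}^{-1}. \tag{E.1}
$$
Since $\rho_{\rm c}^2\ge\epsilon$, we have $p^{4h+2^h}=p^{2h\beta}\le4^{2h\beta}\epsilon^{-\beta}$. For small $c$, condition (2.2) therefore implies
$$
1\le\frac nd\le\frac{r^2}{2p^{4h+2^h}}.
$$
In particular, there is a largest $m\ge1$ such that $r_0=K^2p^{2^{h-1}m}\le r$. It satisfies $r^2<p^{2^h}r_0^2$, so
$$
2pKn\le r_0^2d. \tag{E.2}
$$
We also record the following consequences of (2.2):
$$
pK^2\le r\le d^{1/12},\qquad \epsilon\ge1/r,\qquad D\le d^{1/8},\qquad n\le d^2,\qquad d\ge c^{-6}. \tag{E.3}
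$$
Thus we may assume that $d$ is large by taking $c$ small.

**II. The instances.** Take the objects of Propositions 4.1 and 4.2. Draw independent uniform labels $a_j,b_k\in\Omega$, and set
$$
B^*_{jk}=\frac18-qT+\frac{A(a_j,b_k)}{16}.
$$
This matrix has rank at most $r$ and entries in $[1/24,1/4]$.

A clean output at $(j,k)$ is $Y/2$, where $Y$ has the law attached to $(a_j,b_k)$. Its mean is $B^*_{jk}$. Its noise $(Y-\mathbb EY)/2$ has $L_\alpha$ norm at most $\|Y\|_{L_\alpha}\le1$. So parts 1 and 2 of Assumption 2.1 hold for every choice of labels.

Call the *ideal sample* the one obtained by independently changing each $Y$ to $Y'$. Up to the factor $1/2$, it has law (4.1).

Fix an estimator $\hat B$ of degree at most $D$ and a position $(j,k)$. Put
$$
x=A(a_j,b_k)-K^{-2},\qquad f=16\big(\hat B_{jk}-\tfrac18+qT\big)-K^{-2},
$$
where $\hat B$ is evaluated on the ideal sample. Then $|x|\le1$ and $f-x=16(\hat B_{jk}-B^*_{jk})$. By Propositions 4.1 and 4.2 and (E.2), Theorem 4.1 applies with $A_0=A-K^{-2}$. It gives
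$$
\mathbb E(f-x)^2\ge K^{-2}-K^{-4}-r_0^{-8}\ge\tfrac34K^{-2}. \tag{E.4}
$$

**III. The adversary's budget.** Let $\mathcal E$ be the event that the ideal sample has at most $\epsilon n$ altered outputs. The adversary returns the ideal sample on $\mathcal E$, and the clean sample otherwise. This satisfies part 3 of Assumption 2.1.

Given the row labels, the $d$ column averages $d^{-1}\sum_jS(a_j,b_k)$ are independent. They lie in $[0,1]$ and have mean $1/(pK^2)$. By Chernoff's inequality, their average is at most $2/(pK^2)$ except with probability $\exp\{-d/(3pK^2)\}$.

For such labels, the outputs are altered independently, each with probability at most
$$
\frac p{8T}\cdot\frac2{pK^2}=\frac14K^{-(2\alpha-1)/(\alpha-1)}\le\frac\epsilon4.
$$
A second Chernoff bound and (E.3) give
$$
\delta:=\mathbb P(\mathcal E^c)\le e^{-d/(3pK^2)}+e^{-\epsilon n/3}\le2\exp(-d^{11/12}/3).
$$

**IV. Removing the exceptional event.** Given the labels, each possible observation in the ideal sample has probability at least $q/d^2$. By (E.1), $1/q\le8KT\le C/\epsilon$. Apply Lemma C.1 conditionally on the labels and then average. This gives $\max f^2\le\Gamma\,\mathbb Ef^2$ with $\Gamma=(Cd^5)^D$. By (E.3), $\delta\Gamma\le K^{-2}/72$ once $d$ is large.

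We claim that
$$
\mathbb E[(f-x)^2\mathbf 1_{\mathcal E}]\ge\tfrac12K^{-2}. \tag{E.5}
$$
We may assume that the left side is at most one. Then $\mathbb Ef^2\le4+\delta\Gamma\,\mathbb Ef^2$, and so $\mathbb Ef^2\le8$. Consequently,
$$
\mathbb E[(f-x)^2\mathbf 1_{\mathcal E^c}]\le\delta(16\Gamma+2)\le\tfrac14K^{-2}.
$$
Subtracting this from (E.4) proves (E.5).

The actual sample equals the ideal sample on $\mathcal E$. Averaging (E.5) over all positions, we obtain for the actual sample
$$
\mathbb E\|\hat B-B^*\|^2\ge\frac1{512K^2}\ge\frac{\rho_{\rm c}^2}{512\cdot16^h}.
$$
The left side is an average over instances satisfying Assumption 2.1, so it is at most $\operatorname{Risk}(\hat B)^2$. $\square$

## F Proof of Theorem 2.3

### F.1 Proof of part 1

Suppose that an instance with matrix $B_1$ produces a nonzero clean output with probability at most $\epsilon/2$. By Markov's inequality, with probability at least $1/2$ the adversary can set every output to zero. On that event, the sample coincides with the one from the noiseless instance $B^*=0$ at the same positions. The two mean squared errors therefore sum to at least $\|B_1\|^2/4$.

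For $\alpha\ge2$, use no noise. Let $B_1$ have $\lfloor\epsilon d/2\rfloor$ rows of ones, and zeros elsewhere. Then $\|B_1\|^2\ge\epsilon/4$.

For $\alpha<2$, let each clean output equal $\epsilon^{-1/\alpha}/2$ with probability $\epsilon/2$, and zero otherwise. The noise has $L_\alpha$ norm at most one, and every entry of $B_1$ equals $\epsilon^{1-1/\alpha}/4$.

In both cases $B_1$ has rank one and $\|B_1\|\ge\rho_{\rm s}/4$. $\square$

### F.2 Proof of part 2

Write $\rho=\rho_{\rm s}=\epsilon\tau$, and note that $\epsilon\le\rho^2$. By (F3), $B^*\in\mathcal K$ and $\mathcal W_1\subset\mathcal W_2$.

Let $U_i=\psi_\tau(B^*(X_i)+\xi_i)$. The clean output has conditional $\bar\alpha$-th absolute moment at most $4$. Hence
$$
|\mathbb E[U\mid X]-B^*(X)|\le4\rho,\qquad \epsilon\,\mathbb E[U^2\mid X]\le4\rho^2. \tag{F.1}
$$

**I. A good event.** There are at most $4^d$ rank-one sign matrices. So (F3) and the subGaussian maximal inequality show that, for any fixed $|v_i|\le1$,
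$$
\mathbb E_\sigma\sup_{\|W\|_{\max}\le1}\frac1n\sum_i\sigma_iv_iW(X_i)\le4\sqrt{d/n}.
$$
Consider the two suprema
$$
\sup_{\Delta\in2\mathcal K}(P_n-P)\frac{U\Delta(X)}\tau,\qquad \sup_{W\in\mathcal W_l}(P_n-P)\frac{U^2W(X)}{\tau^2}.
$$
By (F1), each has expectation at most $64\sqrt{r^ld/n}\le\epsilon^2/2$. For $\mathcal W_1$, we use here that $t\mapsto t^2$ is $4$-Lipschitz on $[-2,2]$.

Each supremum has bounded differences $4/n$. Both are therefore at most $\epsilon^2$, except with probability $2e^{-n\epsilon^4/32}\le2\epsilon$. On this good event, (F.1) gives
$$
P_n[U\Delta(X)]-P[B^*(X)\Delta(X)]\le4\rho\|\Delta\|+\rho^2\qquad(\Delta\in2\mathcal K), \tag{F.2}
$$
$$
\epsilon P_n[U^2W(X)]\le4\rho^2\,\overline W+\rho^4\qquad(W\in\mathcal W_l). \tag{F.3}
$$
Every $W\in\mathcal W_l$ is nonnegative. Thus the weights $w_i=\mathbf 1\{i\notin O\}$ satisfy (2.3) with slack at least $3\rho^4$.

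**II. Error for any feasible weights.** Let $\Delta=\hat B_l-B^*\in2\mathcal K$. Put $v_i=1-w_i\mathbf 1\{i\notin O\}$, so that $0\le v_i\le1$ and $\sum_iv_i\le2\epsilon n$. Then
$$
\frac1n\sum_iw_i\tilde y_i\Delta(X_i)-P_n[U\Delta(X)]=\frac1n\sum_{i\in O}w_i\tilde y_i\Delta(X_i)-\frac1n\sum_iv_iU_i\Delta(X_i).
$$
Apply Cauchy–Schwarz to each sum on the right. Use (2.3) for the first and (F.3) for the second, both with $W=\Delta\circ\Delta$. The right side is at most
$$
2(1+\sqrt2)\rho\sqrt{\|\Delta\|^2+\rho^2}\le5\rho(\|\Delta\|+\rho).
$$
Comparing the objective at $\hat B_l$ and at $B^*$, and using (F.2), we obtain
$$
\|\Delta\|^2\le\frac2n\sum_iw_i\tilde y_i\Delta(X_i)-2P[B^*(X)\Delta(X)]\le18\rho\|\Delta\|+12\rho^2.
$$
Hence $\|\Delta\|\le19\rho$ on the good event. Off this event, $\|\Delta\|\le2$. Therefore $\mathbb E\|\Delta\|^2\le361\rho^2+8\epsilon\le C\rho^2$. $\square$

### F.3 Proof of part 3

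For $l=2$, the largest violation of (2.3) is a convex function of $w$. By (F3), its value and an approximate subgradient are obtained from a semidefinite program over $\mathcal W_2$. On the good event, its minimum over the polytope of weights is at most $-3\rho^4$. Minimizing it to accuracy $\rho^4$, for example by the ellipsoid method, therefore finds feasible weights in polynomial time.

The second step minimizes a convex quadratic over the semidefinite representable set $\mathcal K$. An additive optimization error of $\rho^2$ changes only the constant in Section F.2. Both accuracies are inverse polynomial in $n$, because $\rho^4\ge\epsilon^2\ge1/n$. $\square$
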